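# Sharp Convergence Rates for Mini-batch Block-coordinate Adjusted Gradient Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

The SAAG-II method of Chauhan, Dahiya and Sharma draws one of $m$ mini-batches and uses it to update $s$ blocks of coordinates in turn. We analyze a family containing SAAG-II and its SVRG-weighted version, for convex smooth mini-batch losses whose average is strongly convex with condition number $\kappa$. Gradients are not assumed bounded. Let $\Lambda=\log_2(2s)$ and $m\ge\Lambda$.

With SVRG weights, $O\big((m+\kappa(m\Lambda^2)^{1/3})\log(1/\varepsilon)\big)$ sweeps over the blocks suffice when mini-batches are drawn with replacement. The same holds under reshuffling for quadratic losses, and for regularized logistic regression started at zero. For $s\ge2$, $m\gtrsim\Lambda$ and $\kappa\gtrsim\Lambda+(m/\Lambda)^{2/3}$, quadratic examples show that no constant step size does better, under either sampling rule. The usual $m+\kappa$ complexity of SVRG is therefore lost already with two blocks. For general convex losses under reshuffling we prove the weaker bound $O\big((m+\kappa\sqrt{m\Lambda})\log(m/\varepsilon)\big)$.

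With its original weights and a small enough step, SAAG-II converges linearly up to an error floor that vanishes with the step. We show that a floor is unavoidable.

**Keywords:** variance reduction, cyclic block coordinate update, random reshuffling, SAAG, lower bounds.

## 1. Introduction

When a training set has many examples and many features, a full gradient step is expensive. A natural remedy is to work with a few examples and a few coordinates at a time. We study this remedy for empirical risk minimization. The $l$ data points are split into $m$ mini-batches of size $B$, and $f_i$ is the average regularized loss on mini-batch $i$:

$$\min_{w\in\mathbb R^p} f(w),\qquad f(w)=\frac1m\sum_{i=1}^m f_i(w).\tag{1}$$

**Standing assumption.** Each $f_i$ is convex with $L$-Lipschitz gradient, and $f$ is $\mu$-strongly convex.

Let $w^*$ be the minimizer, $f^*=f(w^*)$, $\kappa=L/\mu$ and $\sigma^2=\frac1m\sum_i\|\nabla f_i(w^*)\|^2$. An example is logistic regression with labels $y_n=\pm1$:

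$$f_i(w)=\frac1B\sum_{n\in B_i}\ln\big(1+e^{-y_nx_n^\top w}\big)+\frac\mu2\|w\|^2,\qquad \|x_n\|\le\rho,\quad L=\frac{\rho^2}4+\mu.\tag{2}$$

### 1.1. Motivation

Theorem 1 of Chauhan et al. (2017) concerns SAAG-II with step $\alpha$, blocks of size $v$, and mini-batches drawn with replacement. It states that

$$\mathbb E f(w^k)-f^*\le\Big(1-\frac{2v\alpha\mu}{p}\Big)^k\big(f(w^0)-f^*\big)+\frac{pR_0^2}{2v\mu}\Big(L\alpha\Big(3+\frac{2B^2}{l^2}\Big)-1+\frac Bl\Big).$$

There $L$ is a component-wise Lipschitz constant, and $R_0$ bounds all mini-batch block gradients on $\mathbb R^p$.

No finite $R_0$ exists for a strongly convex objective. Also, when $B<l$ the additive term is negative for small $\alpha$, so restricting $R_0$ to the iterates does not repair the statement. Finally, the theorem does not cover the reshuffled mini-batches and cyclic blocks that their algorithm uses. We seek valid bounds for that algorithm and the true cost of combining mini-batches with sequential block updates.

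### 1.2. The Batch Block Framework

The coordinates are partitioned into $s$ blocks with coordinate projections $P_1,\dots,P_s$. Throughout,

$$\Lambda=\log_2(2s).$$

In the framework of Chauhan et al. (2017), a *sweep* takes one mini-batch and updates every block once, each time at the most recent point. An *epoch* consists of $m$ sweeps. We consider two rules for the mini-batch indices $i_0,\dots,i_{m-1}$ of an epoch:

- **With replacement:** the indices are independent and uniform.
- **Reshuffling:** the indices form a uniformly random permutation.

Different epochs use independent indices. In our upper bounds, the order of the blocks may change between sweeps, provided it is chosen independently of the mini-batch indices. Our lower bounds use the fixed cyclic order.

### 1.3. Brief Literature Review

We count mini-batch gradients and omit logarithms of the accuracy. With a single block and independent sampling, SVRG costs $O(m+\kappa)$ (Johnson and Zhang (2013)). Zhao et al. (2014) and Wang and Banerjee (2014) combine it with independently sampled blocks, drawing new data for each block update. Xu and Yin (2015) study stochastic Gauss–Seidel sweeps and obtain sublinear rates. Later SAAG bounds still contain additive terms (Chauhan et al. (2019)). Other biased estimators are treated by Driggs et al. (2022).

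The closest result for cyclic blocks is VR-CCD (Cai et al. (2023)). It uses a recursive estimator and also covers nonconvex problems. Under our assumption, its worst-case guarantee is $O(m+\kappa\sqrt{ms})$. VR-A-CODER (Lin et al. (2023)) attains $O(m+s^{1/4}\sqrt{m\kappa})$, which is smaller than our bounds for large $\kappa$. It uses momentum, extrapolation and a new sample for every block, so it lies outside the framework above. For deterministic quadratic problems, logarithmic dependence on the number of blocks was obtained by Sun and Hong (2015).

For variance reduction under reshuffling, the best bounds we know in the literature are $O(m\kappa)$ and concern one block (Huang et al. (2021); Malinovsky et al. (2021), for $m\gtrsim\kappa$). Large steps for reshuffling without variance reduction are analyzed by Nagaraj et al. (2019) and Liu (2026).

### 1.4. Contributions

The complexities below count sweeps, omit logarithms of the accuracy, and assume $m\ge\Lambda$.

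- With SVRG weights, we prove complexity $O(m+\kappa(m\Lambda^2)^{1/3})$ for sampling with replacement. Under reshuffling it holds for quadratics, and for problem (2) started in a stated ball (Theorem 1). For convex losses, this improves the VR-CCD guarantee in both $m$ and $s$.
- For all convex smooth losses under reshuffling, we prove $O(m+\kappa\sqrt{m\Lambda})$ with SVRG weights (Theorem 2).
- We show that the first bound is optimal over constant step sizes when $s\ge2$, $m\gtrsim\Lambda$ and $\kappa\gtrsim\Lambda+(m/\Lambda)^{2/3}$ (Theorem 3).
- Under explicit step size restrictions, Theorems 1 and 2 cover SAAG-II itself, with an $O(\alpha^2)$ floor under reshuffling. The block-dependent part of the floor is sharp for small steps (Theorem 4).

## 2. Adjusted Gradient Methods

A parameter $\beta\in[0,1]$ controls the weight of the old mini-batch gradient.

**Algorithm 1.** For $k=0,1,\dots$:

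1. Set $w=w^k$, $G=\nabla f(w)$ and $u_0=w$.
2. For $t=0,\dots,m-1$, put $z_0=u_t$, compute
$$z_j=z_{j-1}-\alpha P_j\big[\nabla f_{i_t}(z_{j-1})-(1-\beta)\nabla f_{i_t}(w)+G\big],\qquad j=1,\dots,s,\tag{3}$$
and put $u_{t+1}=z_s$.
3. Set $w^{k+1}=u_m$.

The choice $\beta=1-1/m$ is SAAG-II, eq. (11) of Chauhan et al. (2017). The choice $\beta=0$ is their block extension of SVRG, eq. (14).

**Complexity Analysis.** A sweep evaluates every block of two mini-batch gradients. The full gradient $G$ adds one mini-batch gradient per sweep on average. We therefore measure cost in sweeps.

## 3. Analysis

Write $\eta=\alpha L$ and $\delta_k=\mathbb Ef(w^k)-f^*$. In both theorems, $c$ and $C$ are positive absolute constants.

**Theorem 1.** *Suppose that one of the following holds:*

*(a) mini-batches are drawn with replacement;*

*(b) mini-batches are reshuffled and every $f_i$ is quadratic;*

*(c) mini-batches are reshuffled, the problem is (2), and $\|w^0\|\le3\rho/\mu$.*

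*If*

$$\eta\Big(\frac m\kappa+\Lambda+(m\Lambda^2)^{1/3}+\beta^2(m+\kappa)+\beta\Lambda\sqrt\kappa\Big)\le c,\tag{4}$$

*then, for every $k$,*

$$\delta_k\le\Big(1-\frac{m\alpha\mu}6\Big)^k\delta_0+C\beta^2(\eta+\eta^2\Lambda^2)\frac{\sigma^2}\mu.$$

**Theorem 2.** *Suppose that mini-batches are reshuffled. If*

$$\eta\Big(\frac m\kappa+\Lambda+\sqrt{m\Lambda}+\beta m+\beta\sqrt\kappa\,(\sqrt m+\Lambda)\Big)\le c,\tag{5}$$

*then, for every $k$,*

$$\delta_k\le(2+m\eta)\Big[\Big(1-\frac{m\alpha\mu}{12}\Big)^k\delta_0+C\beta^2\eta^2(m+\Lambda^2)\frac{\sigma^2}\mu\Big].$$

For $\beta=0$ both floors vanish. Take the largest permitted step, $m\ge\Lambda$ and $\varepsilon\le1/2$. Then $\delta_k\le\varepsilon\delta_0$ after, respectively,

$$O\Big(\big(m+\kappa(m\Lambda^2)^{1/3}\big)\log\frac1\varepsilon\Big)\quad\text{and}\quad O\Big(\big(m+\kappa\sqrt{m\Lambda}\big)\log\frac m\varepsilon\Big)\quad\text{sweeps.}\tag{6}$$

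For SAAG-II with $m\ge2$, condition (5) amounts to $\eta\lesssim1/(m+\sqrt{m\kappa}+\Lambda\sqrt\kappa)$, and the prefactor $2+m\eta$ is bounded. Theorem 2 thus covers SAAG-II with the reshuffled mini-batches and cyclic blocks its authors prescribe. Its floor is $O(\alpha^2L^2(m+\Lambda^2)\sigma^2/\mu)$.

The intuition for the exponent $1/3$ is as follows. Later blocks react to the noise that the same mini-batch placed in earlier blocks. This creates an error of relative size $\eta\Lambda$ whose mean need not be zero. Over an epoch, it costs a fraction $m\eta\cdot(\eta\Lambda)^2$ of the progress. The proofs are in Appendix A.

## 4. Worst-case Examples

The next two results hold under either sampling rule, with cyclic blocks. The examples are quadratics on $\mathbb R^{2s}$ in which every $f_i$ is $L$-smooth and $\mu$-strongly convex.

**Theorem 3.** *There is an absolute constant $C_1$ with the following property. Let $\beta=0$, $s\ge2$, $m\ge C_1\Lambda$ and $\kappa\ge C_1\big(\Lambda+(m/\Lambda)^{2/3}\big)$. For every*

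$$\alpha\ge\frac{C_1}{L(m\Lambda^2)^{1/3}}$$

*there are an example and a starting point with $\delta_k\ge90^k\delta_0>0$ for all $k$.*

*Consequently, for every constant step $\alpha>0$ and every $\varepsilon\in(0,1)$, some example requires at least*

$$\frac{\kappa(m\Lambda^2)^{1/3}}{4C_1}\ln\frac1\varepsilon$$

*sweeps to reach $\delta_k\le\varepsilon\delta_0$.*

In this range $\kappa(m\Lambda^2)^{1/3}\ge m$. Hence Theorem 3 matches the first bound in (6) simultaneously in $m$, $s$, $\kappa$ and $\varepsilon$.

**Theorem 4.** *Let $s,m\ge2$, $\kappa\ge4$, $\sigma>0$ and $\beta\in(0,1]$. There is an example such that, for all sufficiently small $\alpha>0$,*

$$\liminf_{k\to\infty}\delta_k\ge c'\beta^2\eta^2\Lambda^2\frac{\sigma^2}\mu,$$

*where $c'>0$ is absolute.*

In particular, SAAG-II with a constant step need not converge to the optimum. The proofs are in Appendix B.

## 5. Conclusion and Future Scope

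With SVRG weights and constant steps, Algorithm 1 has worst-case complexity $\Theta(\kappa(m\Lambda^2)^{1/3}\log(1/\varepsilon))$ in the range of Theorem 3. This holds for all convex smooth losses under sampling with replacement, and for quadratics under reshuffling. The lower bound concerns this algorithm, not all first-order methods.

Two questions remain open. For general convex losses under reshuffling, our bounds place the exponent of $m$ between $1/3$ and $1/2$. For $\beta>0$, we have not shown that the step size restrictions or the remaining terms of the floors are optimal.

## Appendix A. Proofs of the Upper Bounds

### A.1. Preliminaries

Below, $C$ is an absolute constant that may change between lines and does not depend on $c$. The constant $c\le1/2$ is taken sufficiently small. We analyze one epoch, conditioning on its starting point $w$ and on the block orders. Put

$$h=m\alpha,\qquad\bar\alpha=(1+\beta)\alpha,\qquad\zeta_i=\nabla f_i(w)-G,\qquad\sigma_w^2=\frac1m\sum_i\|\zeta_i\|^2.$$

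Both (4) and (5) give $h\mu\le c$ and $\eta\Lambda\le c$. The bracket in (3) is the value of the $L$-Lipschitz map

$$g_i(u)=\nabla f_i(u)-\nabla f_i(w)+(1+\beta)G+\beta\zeta_i,\qquad\frac1m\sum_ig_i(u)=\nabla f(u)+\beta G.\tag{7}$$

We use standard facts about a convex $L$-smooth function $\Phi$ (see Bauschke and Combettes (2017)). Its gradient is $1/L$-cocoercive, gradient steps of length at most $1/L$ are nonexpansive, and

$$\|\nabla\Phi(u)-\nabla\Phi(y)\|^2\le2L\big(\Phi(u)-\Phi(y)-\langle\nabla\Phi(y),u-y\rangle\big).\tag{8}$$

Define the Moreau envelope by $M_\lambda\Phi(u)=\min_y\{\Phi(y)+\|y-u\|^2/(2\lambda)\}$, with $M_0\Phi=\Phi$. It is convex and $L/(1+\lambda L)$-smooth, and $M_aM_\lambda=M_{a+\lambda}$. If $\hat u$ is the minimizer, then $\nabla M_\lambda\Phi(u)=(u-\hat u)/\lambda=\nabla\Phi(\hat u)$. For $F=M_\lambda\Phi$ it follows that

$$\langle\nabla F,\nabla\Phi\rangle\ge\|\nabla F\|^2,\qquad F-\frac a2\|\nabla F\|^2\le M_{\lambda+a}\Phi.\tag{9}$$

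The first inequality is monotonicity of $\nabla\Phi$ between $u$ and $\hat u$. The second follows by replacing $F$ with its tangent plane in the definition of $M_aF$.

Our first tool is the classical halving argument for triangular truncation (see Kwapień and Pełczyński (1970)), written for a nonlinear map.

**Lemma 5.** *Let $\Phi$ be convex and $L$-smooth, and let $z_j-z_{j-1}$ be supported on block $j$. Then*

$$\Big\|\sum_{j=1}^sP_j\big(\nabla\Phi(z_{j-1})-\nabla\Phi(z_0)\big)\Big\|\le\frac{L\Lambda}2\|z_s-z_0\|.$$

*In particular, if $0\preceq H\preceq LI$, the strictly block lower triangular part of $H$ has norm at most $L\Lambda/2$.*

*Proof.* By cocoercivity, $A=\nabla\Phi-\frac L2\mathrm{Id}$ is $L/2$-Lipschitz. Since $P_j(z_{j-1}-z_0)=0$, we may replace $\nabla\Phi$ by $A$. We prove the bound with constant $nL/2$ for any list of at most $2^n$ blocks. The case $n=0$ is trivial.

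Split the list after block $b=\lceil s/2\rceil$. The sum equals

$$e'+e''+\sum_{j>b}P_j\big(A(z_b)-A(z_0)\big),$$

where $e'$ and $e''$ are the corresponding sums for the two halves, started at $z_0$ and $z_b$. The vectors $e',e''$ are orthogonal, as are $z_b-z_0$ and $z_s-z_b$. Induction gives $\|e'+e''\|\le(n-1)\frac L2\|z_s-z_0\|$. The last term has norm at most $\frac L2\|z_s-z_0\|$. Finally, $\lceil\log_2s\rceil\le\Lambda$. ∎

Write a sweep as $u_{t+1}=u_t-\alpha T_t$, with $T_t=g_{i_t}(u_t)+e_t$. Lemma 5 gives $\|e_t\|\le\frac12\eta\Lambda\|T_t\|$. Hence

$$\|T_t\|\le2\|g_{i_t}(u_t)\|,\qquad\|e_t\|\le\eta\Lambda\|g_{i_t}(u_t)\|.\tag{10}$$

### A.2. Stability and decoupling

**Lemma 6.** *Assume (4) and case (b) or (c). There is a convex set containing $w$ that every sweep of the epoch maps into itself. On this set, any composition of at most $m$ such sweeps is $2$-Lipschitz.*

*Proof.* In case (b), take $\mathbb R^p$.

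In case (c), the scalar loss $\phi(t)=\ln(1+e^{-t})$ satisfies $|\phi'|\le1$, $\phi''\le1/4$ and $|\phi'''|\le\phi''$. Also,

$$\Big\|\sum_ja_jP_jx\Big\|\le\max_j|a_j|\,\|x\|.\tag{11}$$

So a sweep $u\mapsto u^+$ satisfies

$$u^++\beta w=(1-\alpha\mu)(u+\beta w)-\alpha V,\qquad\|V\|\le3\rho.$$

With $q=(1-\alpha\mu)^m\ge1/2$, this gives

$$\|u_m\|\le\big(q-\beta(1-q)\big)\|w\|+(1-q)\,3\rho/\mu.$$

By induction, every epoch starts with $\|w\|\le3\rho/\mu$. The ball of radius $6\rho/\mu$ about $-\beta w$ therefore contains $w$ and is invariant. On it, $\|u^+-u\|\le9\alpha\rho$. During a sweep, each margin $y_nx_n^\top z_j$ changes by at most $9\alpha\rho^2\le36\eta$, so its value of $\phi''$ changes by a relative amount at most $C\eta$.

In both cases, write the derivative of a sweep at $u$ in direction $d$ as $d-\alpha\tau$. Let $H=\nabla^2f_i(u)$, let $N$ be its strictly block lower triangular part, and put $\|d\|_H^2=d^\top Hd$. Differentiating (3) gives

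$$\tau=Hd-\alpha N\tau+E,\qquad E=\sum_jP_j\big(\nabla^2f_i(z_{j-1})-H\big)\Big(d-\alpha\sum_{j'<j}P_{j'}\tau\Big).$$

In case (b), $E=0$. In case (c), put $c_n=\phi''(y_nx_n^\top u)$. By (11) and Cauchy–Schwarz,

$$\|E\|\le\frac{C\eta}B\sum_{n\in B_i}c_n\rho\big(|x_n^\top d|+\alpha\rho\|\tau\|\big)\le C\eta\big(\sqrt L\|d\|_H+\eta\|\tau\|\big).$$

Since $\alpha\|N\|\le\eta\Lambda/2$ and $\|Hd\|\le\sqrt L\|d\|_H$, for small $c$ we get

$$\|\tau\|\le2\sqrt L\|d\|_H,\qquad\|\tau-Hd\|\le C\eta\Lambda\sqrt L\|d\|_H.$$

Consequently,

$$\|d-\alpha\tau\|^2\le\|d\|^2-\alpha\|d\|_H^2+C\alpha\eta\Lambda\sqrt L\,\|d\|\,\|d\|_H\le(1+C\eta^3\Lambda^2)\|d\|^2.$$

The claim follows because $m\eta^3\Lambda^2\le c^3$. ∎

Define the finite quantity

$$S=\max_{0\le t<m}\max\Big\{\mathbb E\|g_{i_t}(u_t)\|^2,\ \mathbb E\frac1m\sum_i\|g_i(u_t)\|^2\Big\}.$$

The next lemma uses the swap coupling of Nagaraj et al. (2019).

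**Lemma 7.** *Under the hypotheses of Theorem 1, for each $t<m$ there is a random point $\tilde u_t$ that has the law of $u_t$, is independent of $i_t$, and satisfies $\mathbb E\|\tilde u_t-u_t\|^2\le C\alpha^2S$.*

*Proof.* In case (a), take $\tilde u_t=u_t$.

Otherwise, let $J$ be an independent uniform position in $\{0,\dots,m-1\}$. Swap positions $J$ and $t$ of the permutation to obtain $\tilde\pi$, and let $\tilde u_t$ be the iterate generated by $\tilde\pi$. The permutation $\tilde\pi$ is uniform and independent of $J$. Thus $i_t=\tilde\pi_J$ is independent of $\tilde\pi$.

If $J\ge t$, the two iterates agree. If $J=r<t$, the first $t$ sweeps of the two runs use different mini-batches only at position $r$. Lemma 6 then gives $\|\tilde u_t-u_t\|\le2\alpha\|\tilde T_r-T_r\|$. Given $J=r$, both permutations are uniform, so by (10) both directions have second moment at most $4S$. ∎

### A.3. Proof of Theorem 1

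We use an envelope whose parameter shrinks to zero, a device from the last-iterate analyses of SGD by Grimmer and Shen (2026) and Condat and Richtárik (2026). Applying it to both $f$ and a tilted copy of $f$ lets us bound the noise by the progress available in the current epoch.

**Step 1: the available progress.** Let $\hat w$ attain the minimum in $M_{m\bar\alpha}f(w)$. Put

$$q=\nabla f(\hat w),\qquad\Psi(u)=f(u)-f(\hat w)-\langle q,u-\hat w\rangle\ge0,\qquad R=\max_{0\le t\le m}\mathbb E\Psi(u_t).$$

Since $w-\hat w=m\bar\alpha q$,

$$\Delta:=f(w)-M_{m\bar\alpha}f(w)=\Psi(w)+\frac{m\bar\alpha}2\|q\|^2.$$

Strong convexity gives $f(\hat w)-f^*\le\|q\|^2/(2\mu)\le\Delta/(h\mu)$. Therefore

$$f(w)-f^*\le2\Delta+\frac\Delta{h\mu}\le\frac{3\Delta}{h\mu}.\tag{12}$$

**Step 2: second moments.** Averaging (8) over the $f_i$ gives $\frac1m\sum_i\|\nabla f_i(u)-\nabla f_i(\hat w)\|^2\le2L\Psi(u)$. Hence

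$$\mathbb E\frac1m\sum_i\|\nabla f_i(u_t)-\nabla f_i(w)\|^2\le8LR,\qquad\|G\|^2\le4LR+\frac{4\Delta}h.\tag{13}$$

Using (8) at $w^*$ and then (12), we have $\sigma_w^2\le2\sigma^2+12\kappa\Delta/h$. By Lemma 7,

$$\mathbb E\|g_{i_t}(u_t)\|^2\le2\,\mathbb E\frac1m\sum_i\|g_i(u_t)\|^2+C\eta^2S.$$

Combining these bounds with (7) and absorbing $C\eta^2S$ gives

$$S\le C\Big(LR+(1+\beta^2\kappa)\frac\Delta h+\beta^2\sigma^2\Big).\tag{14}$$

**Step 3: one sweep.** Let $\Phi\in\{f,\Psi\}$, and write $\nabla f=\nabla\Phi+q_\Phi$, where $q_f=0$ and $q_\Psi=q$. Fix $\lambda\ge0$ and put $F=M_\lambda\Phi$, $L_\lambda=L/(1+\lambda L)$ and $\tilde g=g_{i_t}(\tilde u_t)$. Lemma 7, Cauchy–Schwarz and (7) give

$$\begin{aligned}\mathbb E\langle\nabla F(u_t),\tilde g\rangle&\ge\mathbb E\langle\nabla F(\tilde u_t),\tilde g\rangle-CL_\lambda\alpha S\\&=\mathbb E\langle\nabla F(u_t),\nabla f(u_t)+\beta G\rangle-CL_\lambda\alpha S.\end{aligned}$$

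Define

$$b_t=q_\Phi+\frac{T_t-\tilde g+\beta(G-\nabla f(u_t))}{1+\beta}.$$

By (10), Lemma 7 and (13),

$$\mathbb E\|b_t\|^2\le2\|q_\Phi\|^2+C\eta^2\Lambda^2S+C\beta^2LR.$$

Smoothness of $F$, followed by (9) and Young's inequality, yields

$$\begin{aligned}\mathbb EF(u_{t+1})&\le\mathbb EF(u_t)-\bar\alpha\,\mathbb E\langle\nabla F(u_t),\nabla\Phi(u_t)+b_t\rangle+CL_\lambda\alpha^2S\\&\le\mathbb E\,M_{\lambda+\bar\alpha}\Phi(u_t)+\frac{\bar\alpha}2\mathbb E\|b_t\|^2+CL_\lambda\alpha^2S.\end{aligned}$$

For $n\le m$, sum over $t<n$ with $\lambda=(n-1-t)\bar\alpha$. This gives

$$\mathbb E\Phi(u_n)\le M_{n\bar\alpha}\Phi(w)+m\bar\alpha\|q_\Phi\|^2+\mathcal E,\tag{15}$$

where

$$\mathcal E=C(\beta^2m\eta R+\chi S),\qquad\chi=h\eta^2\Lambda^2+\alpha\sum_{r=0}^{m-1}\frac\eta{1+r\eta}.$$

**Step 4: closing the estimates.** The sum in $\chi$ is at most $\min\{m\eta,\,2+\ln m\}$. Thus

$$\chi\le h(\eta+\eta^2\Lambda^2),\qquad L\chi\le m\eta^3\Lambda^2+\eta(2+\ln m)\le Cc.$$

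Put $V=\beta^2(\eta+\eta^2\Lambda^2)\sigma^2$. Condition (4) also gives $\beta^2m\eta\le c$ and $(1+\beta^2\kappa)(\eta+\eta^2\Lambda^2)\le Cc$. By (14),

$$\mathcal E\le Cc(R+\Delta)+ChV.$$

Taking $\Phi=\Psi$ in (15) gives $R\le2\Delta+\mathcal E$. For small $c$ we conclude that $\mathcal E\le\Delta/2+ChV$.

Now take $\Phi=f$ and $n=m$ in (15), and use (12):

$$\mathbb Ef(u_m)-f^*\le f(w)-f^*-\frac\Delta2+ChV\le\Big(1-\frac{h\mu}6\Big)\big(f(w)-f^*\big)+ChV.$$

Iterating over epochs proves the theorem. ∎

### A.4. Proof of Theorem 2

Lemma 6 is not available for general losses. We instead compare the epoch with deterministic gradient descent, using a fixed envelope as the potential, as in Davis and Drusvyatskiy (2019). Write $\|X\|_{(2)}=(\mathbb E\|X\|^2)^{1/2}$.

**Step 1: the comparison path.** Let $M=M_{h/2}f$, let $\hat w$ attain the minimum in $M(w)$, and put $D=\|w-\hat w\|$. Then $M(w)=f(\hat w)+D^2/h$ and $\|\nabla f(\hat w)\|=2D/h$. Strong convexity and smoothness give, respectively,

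$$M(w)-f^*\le\frac{3D^2}{h^2\mu},\qquad f(w)-f^*\le(2+hL)\big(M(w)-f^*\big).\tag{16}$$

Let $\bar u_0=w$ and $\bar u_{t+1}=\bar u_t-\bar\alpha\nabla f(\bar u_t)$. Since $\bar\alpha L\le1$, the values $f(\bar u_t)$ do not increase, and

$$2\bar\alpha\big(f(\bar u_{t+1})-f(\hat w)\big)\le\|\bar u_t-\hat w\|^2-\|\bar u_{t+1}-\hat w\|^2.$$

Hence $f(\bar u_m)\le f(\hat w)+D^2/(2h)$. Using $\bar u_m$ as a test point in $M(u_m)$, we obtain

$$M(u_m)\le M(w)-\frac{D^2}{2h}+\frac{\|u_m-\bar u_m\|^2}h.\tag{17}$$

Nonexpansiveness gives $\|\bar u_t-\hat w\|\le D+t\bar\alpha\|\nabla f(\hat w)\|\le5D$, so $\|\bar u_t-w\|\le6D$.

**Step 2: the deviation.** As in Mishchenko et al. (2020), we shift by partial sums of the noise. Let $Z_t=\alpha\beta\sum_{r<t}\zeta_{i_r}$ and $d_t=u_t+Z_t-\bar u_t$. Reshuffling gives $Z_m=0$, so $d_m=u_m-\bar u_m$.

The mean of $n$ vectors sampled without replacement from a centered family has second moment at most $1/n$ times that of the family. In particular, $\|Z_t\|_{(2)}\le\alpha\beta\sqrt m\,\sigma_w$.

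With $i=i_t$, equation (7) gives

$$d_{t+1}=d_t-\alpha\big[\nabla f_i(\bar u_t+d_t)-\nabla f_i(\bar u_t)\big]-\alpha\xi_{t,i}-\alpha r_t,\tag{18}$$

where

$$\begin{aligned}\xi_{t,i}&=\nabla f_i(\bar u_t)-\nabla f_i(w)-\nabla f(\bar u_t)+G,\\r_t&=e_t+\beta\big(G-\nabla f(\bar u_t)\big)+\nabla f_i(u_t)-\nabla f_i(u_t+Z_t).\end{aligned}$$

For each $t$, the family $(\xi_{t,i})_i$ is deterministic and centered, with mean square at most $(6LD)^2$.

Let $\hat d_t$ solve (18) with $r_t$ deleted and $\hat d_0=0$. Cocoercivity and $\alpha L\le1$ give

$$\|\hat d_{t+1}\|^2\le\|\hat d_t\|^2-2\alpha\langle\hat d_t,\xi_{t,i_t}\rangle+2\alpha^2\|\xi_{t,i_t}\|^2.$$

Given $i_0,\dots,i_{t-1}$, the mean of $\xi_{t,i_t}$ is an average over the $m-t$ unused indices. Its $\|\cdot\|_{(2)}$ norm is at most $6LD/\sqrt{m-t}$. So $x=\max_t\|\hat d_t\|_{(2)}$ satisfies

$$x^2\le24\eta\sqrt m\,Dx+72\eta^2mD^2,$$

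and therefore $x\le30\eta\sqrt m\,D$.

**Step 3: the remaining errors.** By nonexpansiveness, $\|d_t-\hat d_t\|\le\alpha\sum_{j<t}\|r_j\|$. Let $d_*=\max_t\|d_t\|_{(2)}$. From (7), $\|G\|\le LD+2D/h$ and $\eta\sqrt m\le1$, we have

$$\|g_{i_t}(u_t)\|_{(2)}\le C\big(Ld_*+LD+D/h+\beta\sigma_w\big).$$

Bounding $e_t$ by (10) and the other terms of $r_t$ by smoothness gives

$$d_*\le C\Big[\big(\eta\sqrt m+\eta\Lambda+\beta m\eta\big)D+m\eta^2\Lambda(d_*+D)+h\beta\eta(\sqrt m+\Lambda)\sigma_w\Big].$$

By (8) and strong convexity,

$$\sigma_w\le\sigma+\sqrt{2L(f(\hat w)-f^*)}+LD\le\sigma+\frac{2\sqrt\kappa D}h+LD.$$

Condition (5) now gives $d_*\le Cc(d_*+D)+Ch\beta\eta(\sqrt m+\Lambda)\sigma$. For small $c$,

$$d_*^2\le\frac{D^2}4+Ch^2\beta^2\eta^2(m+\Lambda^2)\sigma^2.$$

Insert this in (17) and use the first part of (16):

$$\mathbb EM(u_m)-f^*\le\Big(1-\frac{h\mu}{12}\Big)\big(M(w)-f^*\big)+Ch\beta^2\eta^2(m+\Lambda^2)\sigma^2.$$

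Iterate over epochs, use $M(w^0)\le f(w^0)$, and apply the second part of (16) at $w^k$. ∎

## Appendix B. Proofs of the Lower Bounds

### B.1. The construction

Let $v=s^{-1/2}(1,\dots,1)^\top\in\mathbb R^s$ and $P=I-vv^\top$. Write $\operatorname{tril}$ for the strictly lower triangular part of a matrix. The next lemma uses the discrete Hilbert transform, the classical example for triangular truncation.

**Lemma 8.** *For $s\ge2$ there is a real $s\times s$ matrix $K$ with $\|K\|\le1$, $Kv=K^\top v=0$ and $v^\top\operatorname{tril}(K)v\ge\Lambda/32$.*

*Proof.* Let $J_{jk}=s^{-1}\cot(\pi(j-k)/s)$ for $j\ne k$, and $J_{jj}=0$. This matrix is circulant and skew-symmetric, so $Jv=J^\top v=0$. Summing the identity $\cot x\,\sin2kx=1+2\sum_{j=1}^{k-1}\cos2jx+\cos2kx$ over $x=\pi d/s$ gives

$$\sum_{d=1}^{s-1}\cot\frac{\pi d}s\,\sin\frac{2\pi kd}s=s-2k,\qquad1\le k<s.$$

The other eigenvalues of $J$ thus have moduli $|1-2k/s|$, and $\|J\|\le1$. Since $\cot x\ge\pi/(4x)$ on $(0,\pi/4]$,

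$$v^\top\operatorname{tril}(J)v=\frac1{s^2}\sum_{1\le d<s/2}(s-2d)\cot\frac{\pi d}s\ge\frac18\sum_{1\le d\le s/4}\frac1d\ge\frac18\ln\frac s4.$$

Also, $-v^\top\operatorname{tril}(P)v=(s-1)/(2s)\ge1/4$. For $K=(J-P)/2$ we get $v^\top\operatorname{tril}(K)v\ge(\ln s+2-\ln4)/16\ge\Lambda/32$. ∎

Choose signs $\epsilon_1,\dots,\epsilon_m\in\{\pm1\}$ whose mean satisfies $|\bar\epsilon|\le1/m$. For $r\in(0,1/2]$, let $W=P+rvv^\top$ and define

$$f_i(x,y)=\frac12\|Wx\|^2+\frac12\|y\|^2+\frac{\epsilon_i}2x^\top(K+rvv^\top)y,\qquad x,y\in\mathbb R^s.\tag{19}$$

Block $j$ is $(x_j,y_j)$. Let $H_i$ be the Hessian of $f_i$, $N_i$ its strictly block lower triangular part, and $H$ the mean Hessian. Since $K+rvv^\top=W(K+vv^\top)$ and $\|K+vv^\top\|\le1$,

$$\tfrac12\operatorname{diag}(W^2,I)\preceq H_i\preceq\tfrac32\operatorname{diag}(W^2,I).\tag{20}$$

So $f_i$ is $2$-smooth and $r^2/2$-strongly convex. By Lemma 5, $\|N_i\|\le\Lambda$.

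Put $\hat x=(v,0)$, $\hat y=(0,v)$ and $Q=I-\hat x\hat x^\top$. Direct computation and Lemma 8 give

$$H_i\hat x=r^2\hat x+\frac{\epsilon_ir}2\hat y,\qquad QH_i\hat y=\hat y,\qquad\hat x^\top N_i\hat x\ge-\frac12,\qquad\epsilon_i\hat x^\top N_i\hat y\ge\frac\Lambda{64}.\tag{21}$$

In particular, $\|H_i\hat x\|\le r$.

### B.2. Divergence

**Lemma 9.** *Run Algorithm 1 on (19) with $\beta=0$, step $\theta$ and $w^0=\hat x$. Put $\gamma=\theta\Lambda$, $r=\gamma/400$ and $\nu=1/40000$. Suppose that*

$$\gamma\le\frac\nu{48},\qquad\theta\le\frac{\nu^2}{32\ln(4m)},\qquad m\ge\frac4\nu,\qquad m\theta r^2\ge40.\tag{22}$$

*Then $\delta_k\ge90^k\delta_0$ under either sampling rule.*

*Proof.* **Step 1: a sweep reverses the curvature along $\hat x$.** With $i=i_t$, a sweep is

$$u_{t+1}=u_t-\theta A_ig_t,\qquad A_i=(I+\theta N_i)^{-1},\qquad g_t=H_i(u_t-w)+Hw.$$

The Neumann series gives $\|A_i-I\|\le2\gamma$ and $\|A_i-I+\theta N_i\|\le2\gamma^2$. By (21) and $\gamma=400r$,

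$$-\hat x^\top A_iH_i\hat x\ge-r^2+\frac{\gamma r}{128}-\frac{\theta r^2}2-2\gamma^2r\ge r^2.\tag{23}$$

**Step 2: good epochs.** Define $X_0=0$ and $X_{t+1}=(1-\theta)X_t+\theta\epsilon_{i_t}$. Call an epoch *good* if $|X_t|\le\nu/2$ for all $t\le m$.

Each $X_t$ is a combination of the signs with nonnegative weights. The weights sum to at most $1$, and their squares sum to at most $\theta$. Thus $|\mathbb EX_t|\le1/m\le\nu/4$, and Hoeffding's inequality gives

$$\Pr\big(|X_t-\mathbb EX_t|>\nu/4\big)\le2e^{-\nu^2/(32\theta)}\le\frac1{2m}.$$

This also holds under reshuffling. Indeed, the entries of a uniformly permuted vector are negatively associated (Joag-Dev and Proschan (1983)). The moment generating function of a nonnegative combination of them is therefore at most its value under independence.

By a union bound, each epoch is good with probability at least $1/2$, independently of the others.

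**Step 3: growth in a good epoch.** Suppose that $w=a\hat x+z$, with $z\perp\hat x$ and $\|z\|\le\nu r|a|$. We show that a good epoch preserves this condition and multiplies $|a|$ by at least $19$. By linearity, assume $a>0$. From (21),

$$\|Hw\|\le\Big(r^2+\frac r{2m}\Big)a+2\|z\|\le3\nu ra.$$

Decompose

$$u_t-w=-b_t\hat x+d_t,\qquad d_t=\xi_t+\frac r2b_tX_t\hat y,\qquad d_t,\xi_t\perp\hat x.$$

We prove by induction that

$$b_t\ge0,\qquad\|\xi_t\|\le\nu r(8a+b_t/4).\tag{24}$$

This holds at $t=0$. Whenever it holds in a good epoch,

$$\|d_t\|\le\nu r(8a+b_t/2),\qquad\|g_t\|\le rb_t+2\|d_t\|+3\nu ra\le2r(a+b_t).\tag{25}$$

We have $|\hat x^\top A_iH_id_t|\le(r+4\gamma)\|d_t\|\le5\gamma\|d_t\|$ and

$$\hat x^\top A_iHw\ge r^2a-r\|z\|-2\gamma\|Hw\|\ge r^2a-7\gamma\nu ra.$$

Together with (23) and (25), these give

$$b_{t+1}-b_t=\theta\hat x^\top A_ig_t\ge\theta(r^2-47\gamma\nu r)(a+b_t)\ge\frac{\theta r^2}2(a+b_t).\tag{26}$$

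By (21), $Qg_t=\frac r2b_t(X_t-\epsilon_i)\hat y+QH_i\xi_t+QHw$. The recursion for $X_t$ then gives

$$\xi_{t+1}=(I-\theta QH_i)\xi_t-\theta QHw-\theta Q(A_i-I)g_t-\frac r2(b_{t+1}-b_t)X_{t+1}\hat y.$$

By (20), $QH_iQ$ has spectrum in $[1/2,3/2]$ on $\hat x^\perp$. Also, $|b_{t+1}-b_t|\le2\theta\|g_t\|$. Hence

$$\|\xi_{t+1}\|\le\Big(1-\frac\theta2\Big)\|\xi_t\|+3\theta\nu ra+6\theta\gamma r(a+b_t)\le\nu r(8a+b_t/4),$$

where the last step uses $6\gamma\le\nu/8$. Since $b_{t+1}\ge b_t$, this proves (24) at $t+1$.

Summing (26) gives $b_m\ge m\theta r^2a/2\ge20a$. The new coefficient of $\hat x$ is $a'=a-b_m$, so $|a'|\ge19a$. The new orthogonal part satisfies

$$\|z+d_m\|\le\nu r(9a+b_m/2)\le\nu r(b_m-a)=\nu r|a'|.$$

**Step 4: conclusion.** With probability at least $2^{-k}$, the first $k$ epochs are good, and then $|\hat x^\top w^k|\ge19^k$. By (20), $f(w)\ge r^2(\hat x^\top w)^2/4$, while $f^*=0$ and $f(w^0)=r^2/2$. Thus $\delta_k\ge\frac12(361/2)^k\delta_0\ge90^k\delta_0$ for $k\ge1$. ∎

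### B.3. Proof of Theorem 3

If $\alpha\ge3/L$, take $f_i=\frac L2\|w\|^2$. Then $\delta_k\ge4^{mk}\delta_0\ge90^k\delta_0$.

Suppose that $C_1/(L(m\Lambda^2)^{1/3})\le\alpha<3/L$. Choose an absolute constant $c_1>0$ such that every $\theta\le\bar\theta:=c_1/(\Lambda+\ln m)$ satisfies the first two conditions of (22). Set

$$\theta=\min\{\alpha L/2,\bar\theta\},\qquad r=\theta\Lambda/400,$$

and multiply the functions (19) by $\theta/\alpha$. The resulting functions are $L$-smooth, and step $\alpha$ produces the iterates of Lemma 9. The condition $m\ge4/\nu$ holds for large $C_1$. It remains to check that

$$m\theta r^2\ge40,\qquad\frac{\theta r^2}{2\alpha}\ge\mu.\tag{27}$$

If $\theta=\alpha L/2$, then $m\theta^3\Lambda^2\ge C_1^3/8$. Moreover, $\theta r^2/(2\alpha)=Lr^2/4\ge L(\Lambda/m)^{2/3}/C$. So (27) holds for large $C_1$.

If $\theta=\bar\theta$, then $\ln^3m\le Cm^{2/3}$ gives

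$$\frac1{\theta r^2}\le\frac{C(\Lambda+\ln m)^3}{\Lambda^2}\le C\Big(\Lambda+\Big(\frac m\Lambda\Big)^{2/3}\Big).$$

For large $C_1$, the right side is at most $\min\{m/40,\kappa/6\}$. Since $\alpha<3/L$, this gives (27). The divergence statement follows from Lemma 9.

For the complexity statement, only steps $\alpha<C_1/(L(m\Lambda^2)^{1/3})$ remain. These satisfy $\alpha\mu\le1/2$. Taking $f_i=\frac\mu2\|w\|^2$ gives

$$\delta_k=(1-\alpha\mu)^{2mk}\delta_0\ge e^{-4\alpha\mu mk}\delta_0.$$

Thus $\delta_k\le\varepsilon\delta_0$ requires $mk\ge\ln(1/\varepsilon)/(4\alpha\mu)$, which gives the stated bound. ∎

### B.4. Proof of Theorem 4

Let $W=P+\sqrt{2/\kappa}\,vv^\top$ and $\sigma'=\sigma/\sqrt{1-\bar\epsilon^2}$. Define

$$f_i(x,y)=\frac L4\big(\|Wx\|^2+\|y\|^2+\epsilon_ix^\top Ky\big)+\sigma'(\epsilon_i-\bar\epsilon)v^\top y.$$

Let $H_i$, $N_i$ and $H$ now refer to these functions. We have $H_i\hat x=\mu\hat x$, and the other eigenvalues of $H_i$ lie in $[L/4,3L/4]$. The minimizer of $f$ is $0$, and the vectors $\nabla f_i(0)=\sigma'(\epsilon_i-\bar\epsilon)\hat y$ have mean square $\sigma^2$. By Lemma 8, $\hat x^\top N_i\hat y=\epsilon_i\tau$ with $\tau\ge L\Lambda/128$.

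In this proof, $O(\cdot)$ refers to $\alpha\to0$ with the example fixed. An epoch is an affine map whose coefficients are polynomials in $\alpha$. Independence of the epochs and (7) give

$$\mathbb Ew^{k+1}=\Phi\,\mathbb Ew^k+\psi,\qquad\Phi=I-(1+\beta)m\alpha H+O(\alpha^2).$$

To find $\psi$, run an epoch from $w=0$. Then $u_t=O(\alpha)$ and

$$T_t=H_{i_t}u_t+\beta\nabla f_{i_t}(0)-\alpha N_{i_t}T_t=\beta\nabla f_{i_t}(0)+O(\alpha).$$

Each $i_t$ is uniform, so $\psi=\mathbb Eu_m=O(\alpha^2)$. Moreover,

$$\hat x^\top u_{t+1}=(1-\alpha\mu)\hat x^\top u_t+\alpha^2\beta\sigma'\tau\,\epsilon_{i_t}(\epsilon_{i_t}-\bar\epsilon)+O(\alpha^3).$$

Hence $\hat x^\top\psi=m\alpha^2\beta\tau\sigma\sqrt{1-\bar\epsilon^2}+O(\alpha^3)$.

For small $\alpha$ we have $\|\Phi\|<1$, so $\mathbb Ew^k\to\bar w=(I-\Phi)^{-1}\psi$. This limit satisfies

$$\hat x^\top\bar w=\frac{\alpha\beta\tau\sigma\sqrt{1-\bar\epsilon^2}}{(1+\beta)\mu}+O(\alpha^2).$$

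By Jensen's inequality and strong convexity, $\liminf_k\delta_k\ge\frac\mu2(\hat x^\top\bar w)^2$. Since $1-\bar\epsilon^2\ge3/4$, $1+\beta\le2$ and $\tau\ge L\Lambda/128$, the theorem follows. ∎
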